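# Conditional-Moment Estimation and Inference in the BLP Model without Rank or Identification Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Xie (2026) prove that an estimator built on the conditional moment restriction of the BLP demand model is asymptotically normal. They assume that the parameter is identified and interior, that the Jacobian has full rank, and that conditional means are smooth in the instruments. We remove all four assumptions for analytic taste families, which include nondegenerate normal, lognormal and latent-class tastes. For a single two-step estimator, the scaled conditional residual converges in distribution to the projection of Gaussian white noise on a tangent cone, whatever the rank deficiency, the order of identification or the shape of the identified set. In the regular case the estimator is normal and efficient, also under within-market dependence. A companion confidence set has uniformly correct asymptotic coverage and reduces to the efficient Wald ellipsoid in the regular case. At each distribution, and for each function of the parameter, it attains every rate that any uniformly valid confidence set attains.

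## 1 Introduction

The model of Berry, Levinsohn and Pakes (1995), or BLP, underlies much empirical work on differentiated products, from merger analysis (Nevo, 2000) to the valuation of new goods (Petrin, 2002). Its statistical content is a conditional moment restriction, and a given finite set of instruments may lose part of that content (Domínguez and Lobato, 2004). Jin and Xie (2026) give a numerical BLP example of this loss and propose an estimator that uses the whole restriction. Their main result (Theorems 2–4) is that the estimator is $\sqrt T$-asymptotically normal. It is efficient when demand shocks are conditionally independent within markets.

That result requires the restriction to have a unique, interior solution with a Jacobian of full rank. These are properties of the unknown distribution, and they fail in ordinary situations. If a symmetric random coefficient has standard deviation zero, a column of the Jacobian vanishes. If two consumer types are fitted to a population with one, the solutions include intersecting pieces: the types may coincide, or either may have weight zero. Even with one normal coefficient and an identified interior parameter, the degeneracy can have any order.

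**Example 1.1.** Take one product with share $s_t=\mathbb E_v\Lambda(\alpha p_t+\xi_t+\sigma p_tv)$, where $\Lambda$ is the logistic function and $v\sim N(0,1)$. Let $\theta=(\sigma,\alpha)\in[1/2,2]\times[-3,-1]$. For every integer $k\ge1$ there is a finitely supported distribution, with a binary instrument and shocks of positive conditional variance, such that
$$
\mathbb E[\xi_t(\theta)\mid z_t=0]=f_0(\sigma)-\alpha,\qquad \mathbb E[\xi_t(\theta)\mid z_t=1]=(\sigma-1)^kf_1(\sigma).
$$
Here $f_0(1)=-2$, $f_0'(1)\ne0$, and $f_1$ is continuous and nowhere zero. The restriction identifies $(1,-2)$, but the Jacobian is singular for $k\ge2$. By Theorem 3, no uniformly valid confidence set locates $\sigma$ or $\alpha$ at a rate faster than $T^{-1/(2k)}$. Appendix B gives the construction.

This paper gives one procedure that covers these cases without knowing which occurs. Theorem 1 derives the limit distribution of the estimator, with asymptotic normality as a special case. Theorem 2 gives a uniformly valid confidence set that loses no efficiency in the regular case. Theorem 3 shows that its rates cannot be improved.

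The difficulty is that conditional residuals lie in an infinite-dimensional space. When the Jacobian is singular, their directions near a solution are no longer controlled by its columns. A growing instrument set might then overfit, or miss the directions that matter. We show that the BLP inverse is analytic and use resolution of singularities to place all these directions in finitely many smooth images of cubes. The identification rate, entropy bound and cone approximation needed for a limit theory then follow from the model and need not be assumed.

**Related literature.** Under a rank condition, efficient estimation from conditional moments is developed by Ai and Chen (2003) and Donald, Imbens and Newey (2003). Our criterion is a localized, ridge-regularized version of the latter's. Hristache and Patilea (2016) obtain the efficiency bound when equations have different instruments. The recent estimator of Li, Lu and Song (2026) allows general instrument distributions but keeps the identification, interior and rank conditions.

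The closest work without a rank condition concerns second-order identification. For conditional moments, Dovonon and Gospodinov (2024) derive a convergence rate and a specification test under global and second-order identification. For finitely many moments and a rank deficiency of one, Dovonon and Hall (2018) and Kruiniger (2026) derive limit distributions. Ketz (2019) treats zero taste variances in BLP with fixed instruments. We know of no earlier limit distribution for a conditional-moment estimator that allows arbitrary order, arbitrary rank deficiency and set identification.

The geometric ideas come from likelihood theory. Tangent-cone limits go back to Chernoff (1954), and singular likelihoods are studied by Rotnitzky et al. (2000), Liu and Shao (2003) and Drton (2009). The factorization in Lemma 3 adapts the argument that Watanabe (2009) applies to log-likelihood ratios.

Our first step is a level set as in Chernozhukov, Hong and Tamer (2007), who assume a polynomial lower bound on the criterion. Identification-robust tests are given by Jun and Pinkse (2012) for conditional moments, and by Andrews and Mikusheva (2016), who simulate a quasi-likelihood-ratio statistic with finitely many moments. We borrow shrinking neighborhoods and Gaussian coupling from Chernozhukov, Newey and Santos (2023), and a small increment to the critical value from Andrews and Shi (2013). What we add to uniform validity is optimal size at singular and regular distributions alike.

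**Organization.** Section 2 describes the model and procedure. Section 3 states the theory and its kernel and series implementations. Section 4 concludes. Lemmas and proofs are in the appendices.

**Notations.** $\mathbb E_T$ is the average over markets and $\mathbb G_T=\sqrt T(\mathbb E_T-\mathbb E)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert and operator norms, and $A^*$ for an adjoint. $Z$ is standard normal. Positive constants $c,C$ may change between appearances. Probabilities are outer probabilities where needed.

## 2 Model and Estimation

### 2.1 Model

Market $t$ has $J$ products and data $w_t=(s_t,x_t,p_t,z_t)$: shares, characteristics, prices and instruments $z_t=(z_{1t},\dots,z_{Jt})$, with $z_{jt}\in\mathbb R^{d_z}$ containing $x_{jt}$. With $\Lambda_j(u)=e^{u_j}/(1+\sum_ie^{u_i})$, shares satisfy
$$
s_t=\int\Lambda\big(y_t+x_t^{(1)}b\big)\,dF(b;\sigma),\qquad y_t=\alpha p_t+x_t\beta+\xi_t. \tag{1}
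$$
The matrix $x_t^{(1)}$ collects the columns of $(x_t,p_t)$ that carry random coefficients. The first equation has a unique solution $y(\sigma,w_t)$ (Berry, 1994). For $\theta=(\sigma,\alpha,\beta)\in\Theta\subset\mathbb R^d$, put $\xi(\theta,w)=y(\sigma,w)-\alpha p-x\beta$. We often drop $w$, and write $\Theta_\sigma$ for the range of $\sigma$.

Let $H$ be the Hilbert space of vectors $a=(a_1(z_{1t}),\dots,a_J(z_{Jt}))'$ with inner product $\langle a,b\rangle=\mathbb E[a'b]$. Define the conditional residual, the identified set and the covariance operator by
$$
r(\theta)=\big(\mathbb E[\xi_j(\theta)\mid z_{jt}]\big)_{j\le J},\qquad \Theta_0=\{\theta\in\Theta:r(\theta)=0\},\qquad \langle a,\Omega_\theta b\rangle=\mathbb E[a'\xi(\theta)\,b'\xi(\theta)].
$$

### 2.2 Estimation

Take instruments $\phi_{1,T},\dots,\phi_{K,T}\in H$ with $|\phi_{l,T}|\le1$ everywhere. Sections 3.2 and 3.3 give choices. Let $g(w,\theta)=(\phi_{l,T}'\xi(\theta,w))_{l\le K}$ and
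$$
\bar g(\theta)=\mathbb E_Tg,\qquad \hat V(\theta)=\mathbb E_T[gg']+K^{-1}I,\qquad S(\vartheta;\theta)=T\,\bar g(\vartheta)'\hat V(\theta)^{-1}\bar g(\vartheta).
$$
Let $B(\theta)=\{\vartheta\in\Theta:|\vartheta-\theta|\le\rho\}$. Throughout,
$$
K\to\infty,\qquad\rho\to0,\qquad \log K=o(\log(1/\rho)),\qquad \log(1/\rho)=o(\log T). \tag{2}
$$
For example, $K$ may be any positive power of $\log T$, rounded up, with $\rho=\exp(-\sqrt{\log T})$. Fix an anchor $\theta^\circ\in\mathbb R^d$, whose only role is to select among multiple solutions.

**Step 1.** Form $\hat\Theta=\{\theta\in\Theta:\sqrt T|\bar g(\theta)|\le K\}$, replacing it by $\Theta$ if it is empty. Let $\tilde\theta$ be a point of $\hat\Theta$ nearest to $\theta^\circ$.

**Step 2.** Let $\hat\theta$ minimize $S(\cdot\,;\tilde\theta)$ over $B(\tilde\theta)$.

**The confidence set.** For compact $D\subset\mathbb R^K$ put $\ell(x,D)=\max_{\Delta\in D}\{2x'\Delta-|\Delta|^2\}$. Define
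$$
\hat D_\theta=\big\{\sqrt T\,\hat V(\theta)^{-1/2}(\bar g(\vartheta)-\bar g(\theta)):\vartheta\in B(\theta)\big\},
$$
$$
\mathrm{LR}(\theta)=S(\theta;\theta)-\min_{\vartheta\in B(\theta)}S(\vartheta;\theta)=\ell\big(-\sqrt T\,\hat V(\theta)^{-1/2}\bar g(\theta),\hat D_\theta\big).
$$
Let $N\sim N(0,I_K)$ be independent of the data and $\hat R_\theta=(I-K^{-1}\hat V(\theta)^{-1})^{1/2}$. For $\tau\in(0,1)$, let $\hat c(\theta)$ be the $(1-\tau)$-quantile of $\ell(\hat R_\theta N,\hat D_\theta)$ given the data. The confidence set is
$$
\mathrm{CS}=\{\theta\in\hat\Theta:\mathrm{LR}(\theta)\le\hat c(\theta)+K^{-1}\}.
$$
No derivative, rank or convergence rate is estimated.

## 3 Asymptotic Theory

### 3.1 General Theory

Call $F$ *analytic at* $\bar\sigma$ if it has the following representation. For $\sigma\in\Theta_\sigma$ near $\bar\sigma$, $F(\cdot;\sigma)$ is the law of a sum of real vectors $b_0(v)+b_1(\sigma,v)$, where $v$ has density $f(v;\sigma)$ with respect to a fixed measure. On a complex neighborhood of $\bar\sigma$, both $b_1(\cdot,v)$ and $f(v;\cdot)$ are holomorphic, $b_1$ is uniformly bounded, and $\sup_\sigma|f(v;\sigma)|$ is integrable.

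**Condition 3.1** (Data). Markets are i.i.d. with law $P$, $\Theta$ is compact, and $\Theta_0\neq\emptyset$. The vector $(s_t,x_t,p_t)$ lies in a compact set $\mathcal W$ on which all $J+1$ shares are positive. The inverse $y(\sigma,w)$ is bounded and Lipschitz in $\sigma$, uniformly on $\mathcal W$.

**Condition 3.2** (Variance). $\Omega_\pi\succeq cI$ for all $\pi\in\Theta_0$.

**Condition 3.3** (Tastes). Each point of $\Theta_0$ is the center of a closed ball whose intersection with $\Theta$ is semialgebraic. In addition, one of the following holds.

- **(A)** $F$ is analytic at the $\sigma$-component of each point of $\Theta_0$.
- **(B)** $\Theta_0=\{\theta_0\}$, and for some integer $k\ge1$ and all $\theta\in\Theta$ near $\theta_0$, we have $\|r(\theta)\|\ge c|\theta-\theta_0|^k$ and $\|r(\theta)-\tilde r(\theta)\|\le C|\theta-\theta_0|^{k+1}$, where $\tilde r$ is a polynomial with coefficients in $H$.

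**Condition 3.4** (Instruments). The instruments are nonrandom and $\phi_{l,T}\to\phi_l$ in $H$ for each $l$. The closed span of $\phi_1,\phi_2,\dots$ contains $\Omega_\pi^{-1}r(\theta)$ for all $\pi\in\Theta_0$ and $\theta\in\Theta$.

**Remark 1.** Case (A) restricts the functional form and says nothing about identification. It holds for normal and lognormal tastes with nonsingular covariance and for finite mixtures of them, including zero weights. It also holds for latent classes with unknown locations and weights. Finally, it holds for location-scale families of any bounded variable, including zero scales, and so for models defined by fixed quadrature nodes. The requirement on $\Theta$ is met by boxes and simplices, and at any interior point.

Case (B) covers non-analytic families. The hypotheses of Theorem 3 or 4 of Jin and Xie (2026) imply Condition 3.1 and Condition 3.3(B) with $k=1$. Condition 3.4 can be met for all $P$ at once (Section 3.3). The only addition to their hypotheses is Condition 3.2, and it follows from the within-market independence under which they obtain efficiency. It also follows from
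$$
\mathbb E[\xi(\pi)\xi(\pi)'\mid z_t]\succeq cI\quad\text{a.s., for all }\pi\in\Theta_0. \tag{3}
$$
The variables $z_{jt}$ may be discrete, mixed or unbounded, and conditional moments need only be measurable in them.

Lemma 3 shows that for some $\kappa<\infty$,
$$
\operatorname{dist}(\theta,\Theta_0)^\kappa\le C\|r(\theta)\|\quad\text{on }\Theta. \tag{4}
$$
For $\pi\in\Theta_0$, the *tangent cone* $\mathcal C(\pi)$ is the set of limits in $H$ of $r(\theta_n)/t_n$, where $\theta_n\to\pi$ in $\Theta$ and $t_n\downarrow0$. It is closed, but need not be convex or lie in a finite-dimensional subspace.

We assume that $\Theta_0$ has a unique point $\theta_*$ nearest to the anchor. This is automatic under point identification. In general it holds for Lebesgue-almost every anchor, because $\operatorname{dist}(\cdot,\Theta_0)$ is differentiable almost everywhere. Put $\|h\|_*^2=\langle h,\Omega_{\theta_*}^{-1}h\rangle$. Let $\mathbb W$ be the centered Gaussian process on $H$ with covariance $\langle h_1,\Omega_{\theta_*}^{-1}h_2\rangle$.

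**Theorem 1** (Limit distribution). *Under Conditions 3.1–3.4, $\hat\theta\to_p\theta_*$, $\operatorname{dist}(\hat\theta,\Theta_0)=O_p(T^{-1/(2\kappa)})$, and*
$$
\sqrt T\,r(\hat\theta)\ \xrightarrow{d}\ \operatorname*{arg\,max}_{h\in\mathcal C(\theta_*)}\big\{2\mathbb W(h)-\|h\|_*^2\big\}\quad\text{in }H.
$$
*The process $\mathbb W$ has a version that is continuous on the cone, and for it the maximizer exists and is unique almost surely.*

Call $P$ *regular* if $\Theta_0$ is a single interior point $\theta_0$ and $r(\theta)=\Gamma(\theta-\theta_0)+O(|\theta-\theta_0|^2)$ with $\Gamma:\mathbb R^d\to H$ injective. This is the case studied by Jin and Xie.

**Corollary 1.** *Assume Conditions 3.1–3.4.*

*(a) If $P$ is regular, then $\sqrt T(\hat\theta-\theta_0)\to_dN(0,\mathcal I^{-1})$, where $\mathcal I=\Gamma^*\Omega_{\theta_0}^{-1}\Gamma$.*

*(b) Suppose that (A) holds, $\sigma$ is scalar, and $\Theta_0$ is a single interior point. Let $\Pi$ project, orthogonally in $\|\cdot\|_*$, onto the complement of the span of the derivatives of $r$ in $(\alpha,\beta)$. There is a first $k\geq1$ with $b=\Pi\,\partial_\sigma^kr(\theta_0)/k!\ne0$, and*
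$$
\sqrt T(\hat\sigma-\sigma_0)^k\ \xrightarrow{d}\ \begin{cases}Z/\|b\|_*,&k\text{ odd},\\ \max(Z,0)/\|b\|_*,&k\text{ even}.\end{cases}
$$

**Remark 2.** The matrix $\mathcal I^{-1}$ is the bound of Hristache and Patilea (2016). The variance obtained by Jin and Xie is $(a^*\Gamma)^{-1}a^*\Omega_{\theta_0}a(\Gamma^*a)^{-1}$, where $a$ divides the $j$th component of $\Gamma$ by $\mathbb E[\xi_{jt}^2\mid z_{jt}]$. By the Cauchy–Schwarz inequality it is at least $\mathcal I^{-1}$. The two agree under within-market independence.

**Theorem 2** (Inference). *(a) Let $\Theta$, $\mathcal W$ and $y$ be as in Condition 3.1, and let $\mathcal P$ contain all laws with $(s_t,x_t,p_t)\in\mathcal W$. For any nonrandom instruments bounded by one,*
$$
\liminf_{T\to\infty}\ \inf_{P\in\mathcal P}\ \inf_{\theta\in\Theta_0(P)}P(\theta\in\mathrm{CS})\ge1-\tau. \tag{5}
$$

*(b) Under Conditions 3.1–3.4, $\sup_{\theta\in\mathrm{CS}}\|r(\theta)\|=O_p(T^{-1/2})$.*

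*(c) Suppose also that $P$ is regular. Let $E_\epsilon=\{\theta:T(\theta-\hat\theta)'\mathcal I(\theta-\hat\theta)\le\chi^2_{d,1-\tau}+\epsilon\}$. Then $P(E_{-\epsilon}\subset\mathrm{CS}\subset E_\epsilon)\to1$ for every $\epsilon>0$.*

For a function $f:\Theta\to\mathbb R^n$, such as a coordinate or an elasticity at given prices, measure the size of a set $A\subset\Theta$ by $e_f(A)=\sup_{\theta\in A}\operatorname{dist}(f(\theta),f(\Theta_0))$.

**Theorem 3** (Optimality). *Let $P$ satisfy Conditions 3.1–3.4 and (3). Let $\mathrm{CS}'\subset\Theta$ be any confidence set with property (5).*

*(a) If $\|r(\theta_T)\|=O(T^{-1/2})$ and $\lambda^2=\limsup T\langle r(\theta_T),\Omega_{\theta_T}^{-1}r(\theta_T)\rangle$ with $\lambda\ge0$, then*
$$
\liminf_{T\to\infty}P(\theta_T\in\mathrm{CS}')\ge\Pr(Z\le n_{1-\tau}-\lambda)>0,
$$
*where $n_{1-\tau}$ is the standard normal quantile.*

*(b) For every $f$ and every sequence $\epsilon_T>0$: if $e_f(\mathrm{CS}')=O_p(\epsilon_T)$ under $P$, then $e_f(\mathrm{CS}\cup\{\hat\theta\})=O_p(\epsilon_T)$ under $P$.*

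**Remark 3.** The comparison in Theorem 3 is made at $P$ itself, and the competitor may be tailored to $P$ and $f$. Neither the growing number of instruments nor the unknown singularity costs even a logarithmic factor. Coverage is uniform in $P$, while the statements about size are pointwise.

### 3.2 Theory for Kernel Estimation

Set aside $n\to\infty$ markets, with $n=o(T)$, and let $\theta_1,\theta_2,\dots$ be dense in $\Theta$. On these markets compute Nadaraya–Watson regressions $\hat r_j(\theta_i)$ and $\hat\Sigma_j(\theta_i)$ of $\xi_j(\theta_i)$ and $\xi_j(\theta_i)^2$ on $z_{jt}$. Use the uniform kernel and any bandwidth $b_n\to0$ with $nb_n^{d_z}\to\infty$. These fits are $L^2$-consistent under every distribution (Györfi et al., 2002, Theorem 5.1). As instruments, enumerate over positive integers $(i,i',l)$ the vectors
$$
\big(\hat r_j(\theta_i)/\max\{\hat\Sigma_j(\theta_{i'}),1/l\}\big)_{j\le J},
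$$
each scaled by a constant so that it is bounded by one.

Suppose that the components of $\xi(\pi)$ are orthogonal given $z_t$ for each $\pi\in\Theta_0$. Then $\Omega_\pi$ multiplies component $j$ by $\Sigma_j(\pi)\ge c$, so by continuity in $\theta$ the limiting instruments have the required span. Under general dependence, alternate these instruments with those of Section 3.3.

All three theorems hold for this implementation. Every subsequence has a further subsequence along which each instrument converges almost surely, and there the theorems apply conditionally on the reserved markets. Their conclusions do not involve the instruments, so they also hold unconditionally. Theorem 2(a) needs no convergence of the instruments.

### 3.3 Theory for Series Estimation

Let $\phi_1,\phi_2,\dots$ enumerate the vectors with $\cos(\omega'z_{jt})$ or $\sin(\omega'z_{jt})$ in position $j$ and zeros elsewhere, for $j\le J$ and $\omega\in\mathbb Q^{d_z}$. An element of $H$ orthogonal to all of them is zero, by continuity and uniqueness of Fourier transforms of finite signed measures. Condition 3.4 therefore holds for every $P$ satisfying Conditions 3.1 and 3.2. No approximation rate, eigenvalue bound on the basis or sample splitting is needed.

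## 4 Conclusion

Asymptotic normality of a conditional-moment estimator in the BLP model is the linear case of a tangent-cone limit. For analytic tastes that limit holds without identification, interior or rank conditions, and it comes with uniformly valid, rate-optimal inference.

Three limitations remain. Exactly normal tastes with singular covariance are not covered by (A), so they require identification of finite order as in (B). At singular distributions we prove optimality of rates, but not of constants. The results are asymptotic, and we have not studied the choice of $K$ and $\rho$ in finite samples.

## References

Ai, C. and X. Chen (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica* 71, 1795–1843.

Andrews, D. W. K. and X. Shi (2013). Inference based on conditional moment inequalities. *Econometrica* 81, 609–666.

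Andrews, I. and A. Mikusheva (2016). Conditional inference with a functional nuisance parameter. *Econometrica* 84, 1571–1612.

Berry, S. (1994). Estimating discrete-choice models of product differentiation. *RAND Journal of Economics* 25, 242–262.

Berry, S., J. Levinsohn and A. Pakes (1995). Automobile prices in market equilibrium. *Econometrica* 63, 841–890.

Bierstone, E. and P. Milman (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS* 67, 5–42.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics* 25, 573–578.

Chernozhukov, V., H. Hong and E. Tamer (2007). Estimation and confidence regions for parameter sets in econometric models. *Econometrica* 75, 1243–1284.

Chernozhukov, V., W. Newey and A. Santos (2023). Constrained conditional moment restriction models. *Econometrica* 91, 709–736.

Domínguez, M. and I. Lobato (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* 72, 1601–1615.

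Donald, S., G. Imbens and W. Newey (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *Journal of Econometrics* 117, 55–93.

Dovonon, P. and N. Gospodinov (2024). Specification testing for conditional moment restrictions under local identification failure. *Quantitative Economics* 15, 849–891.

Dovonon, P. and A. Hall (2018). The asymptotic properties of GMM and indirect inference under second-order identification. *Journal of Econometrics* 205, 76–111.

Drton, M. (2009). Likelihood ratio tests and singularities. *Annals of Statistics* 37, 979–1012.

Györfi, L., M. Kohler, A. Krzyżak and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hristache, M. and V. Patilea (2016). Semiparametric efficiency bounds for conditional moment restriction models with different conditioning variables. *Econometric Theory* 32, 917–946. Preprint arXiv:1111.6428.

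Jin, H. and T. Xie (2026). Conditional-moment estimation and inference in the BLP model. arXiv:2609.15736.

Jun, S. J. and J. Pinkse (2012). Testing under weak identification with conditional moment restrictions. *Econometric Theory* 28, 1229–1282.

Ketz, P. (2019). On asymptotic size distortions in the random coefficients logit model. *Journal of Econometrics* 212, 413–432.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *Annals of Statistics* 18, 191–219.

Kruiniger, H. (2026). Large sample properties of GMM estimators under second-order identification. arXiv:2307.13475, version of August 2026.

Li, Y., H. Lu and X. Song (2026). Kernel minimum distance estimation and testing with conditional moment restrictions: A unified framework. arXiv:2607.16605.

Liu, X. and Y. Shao (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Annals of Statistics* 31, 807–832.

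Nevo, A. (2000). Mergers with differentiated products: The case of the ready-to-eat cereal industry. *RAND Journal of Economics* 31, 395–421.

Petrin, A. (2002). Quantifying the benefits of new products: The case of the minivan. *Journal of Political Economy* 110, 705–729.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

Rotnitzky, A., D. R. Cox, M. Bottai and J. Robins (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6, 243–284.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

## Appendix A: Lemmas

A random sequence $Y_T$ is *negligible*, written $\mathrm{neg}$, if $K^nY_T\to_p0$ for every $n$. By (2), for every $\epsilon>0$ both $\rho^\epsilon$ and $T^{-\epsilon}$ are negligible, and $T^{-\epsilon}=o(\rho)$. We write w.p.a.1 for "with probability approaching one". A bounded metric space has *polynomial covering numbers* if at most $C\epsilon^{-C}$ balls of radius $\epsilon\le1$ cover it.

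**Lemma 1** (Maximal inequality). *Let a space with metric $\mathsf d$ have polynomial covering numbers and index functions $f_i$ with $\|f_i-f_{i'}\|_{L^2}\le a\,\mathsf d(i,i')$ and $\|f_i-f_{i'}\|_\infty\le b\,\mathsf d(i,i')$. Then, with $C$ depending only on the space,*
$$
\mathbb E\sup_{\mathsf d(i,i')\le\epsilon}|\mathbb G_T(f_i-f_{i'})|\le C(a+b/\sqrt T)\sqrt\epsilon .
$$

*Proof.* For $n$ functions, Lemma 19.33 of van der Vaart (1998) gives
$$
\mathbb E\max|\mathbb G_Tf|\le C\max\|f\|_{L^2}\sqrt{\log(1+n)}+C\max\|f\|_\infty\log(1+n)/\sqrt T.
$$
We may take $\epsilon$ no larger than the diameter. Chain through nets of mesh $\epsilon2^{-l}$, $l\ge0$. Links at level $l$ have length at most $3\epsilon2^{-l}$, and the logarithm of their number is at most $C(1+l+|\log\epsilon|)$. The chains converge by the sup-norm bound. Summing over $l$ gives $C(a+b/\sqrt T)\epsilon(1+|\log\epsilon|)$, which suffices. ∎

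**Lemma 2** (Analytic inverse). *Under Condition 3.1, let $F$ be analytic at $\bar\sigma$. Then for $\sigma$ near $\bar\sigma$, $r$ agrees on $\Theta$ with an absolutely convergent power series with coefficients in $H$.*

*Proof.* If all $|\operatorname{Im}u_i|<1$, the real part of $1+\sum_ie^{u_i}$ is at least $\frac12(1+\sum_i|e^{u_i}|)$. On that region $\Lambda_j$ is therefore holomorphic and bounded by 2. Cauchy's estimate gives $|\operatorname{Im}b_1(\sigma,v)|\le C|\sigma-\bar\sigma|$. Hence the share map $\mathsf s(y,\sigma)$ in (1) is holomorphic and bounded, uniformly on $\mathcal W$, for $\max_j|\operatorname{Im}y_j|<1/2$ and $\sigma$ in a small polydisc. Its first two derivatives are uniformly bounded on smaller sets.

Put $\bar y=y(\bar\sigma,w)$ and $G=\partial_y\mathsf s(\bar y,\bar\sigma)=\int(\operatorname{diag}\Lambda-\Lambda\Lambda')\,dF$. This matrix is positive definite and continuous in $(\bar y,x^{(1)})$, which is bounded. Thus $\|G^{-1}\|\le C$. There are then $\epsilon_1,\epsilon_2>0$, independent of $w$, such that $y\mapsto y-G^{-1}(\mathsf s(y,\sigma)-s)$ maps the complex ball $|y-\bar y|\le\epsilon_1$ into itself with Lipschitz constant $1/2$ whenever $|\sigma-\bar\sigma|\le\epsilon_2$.

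The iterates from $\bar y$ are holomorphic in $\sigma$, real for $\sigma\in\Theta_\sigma$, and uniformly convergent. By uniqueness of the real inverse, their limit extends $y(\sigma,w)$. Its Taylor coefficients of order $n$ are bounded by $C^{n+1}$ uniformly in $w$. Take conditional expectations term by term, and note that $r$ is affine in $(\alpha,\beta)$. ∎

We use three results of Bierstone and Milman (1988), along with the fact that the distance to a subanalytic set is subanalytic.

- **Uniformization** (Theorem 0.1). A compact subanalytic set, in particular a compact semialgebraic set, is the image of a compact real analytic manifold under an analytic map.
- **Normal crossings** (Corollary 4.9). Let $f$ be analytic on a real analytic manifold and not identically zero on any component. After composition with a proper surjective analytic map from another such manifold, $f$ is a monomial times a nonvanishing analytic function, in suitable coordinates centered at any given point.
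- **Łojasiewicz inequality** (Theorem 6.4). If $f_1,f_2$ are continuous subanalytic functions on a compact subanalytic set and $f_1^{-1}(0)\subset f_2^{-1}(0)$, then $|f_2|^\kappa\le C|f_1|$ for some $\kappa,C$.

**Lemma 3** (Geometry of the residual). *Under Conditions 3.1 and 3.3, there are $\delta>0$ and a compact set $\mathcal U\subset H$, containing $0$ and having polynomial covering numbers, such that:*

*(a) $\Theta_0$ is subanalytic and (4) holds.*

*(b) For $\theta\notin\Theta_0$, the direction $r(\theta)/\|r(\theta)\|$ lies within $C\|r(\theta)\|^\delta$ of $\mathcal U$. The set of all these directions has compact closure.*

*(c) For $\pi\in\Theta_0$ and $h\in\mathcal C(\pi)$, there are $\theta(t)\in\Theta$ with $|\theta(t)-\pi|=O(t^\delta)$ and $r(\theta(t))/t\to h$ as $t\downarrow0$.*

*Proof.* The second claim of (b) follows from the first. Along a convergent sequence $\theta_n$, either $r(\theta_n)$ has a nonzero limit or the directions approach the compact set $\mathcal U$.

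*Case (A).* By Lemma 2, the interiors of finitely many closed balls $B_i$ cover $\Theta_0$, with $\Theta_i=\Theta\cap B_i$ semialgebraic and $r$ analytically extendable from $\Theta_i$ to a neighborhood of $B_i$. Outside these interiors $\|r\|$ is bounded away from zero, so we may work on $\bigcup_i\Theta_i$. There $\|r\|^2$ is continuous and subanalytic, and the Łojasiewicz inequality gives (a).

Apply uniformization to each $\Theta_i$. Discard the components on which the pullback of $r$ vanishes identically, and apply normal crossings to the pullback of $\|r\|^2$ on the rest. By compactness we obtain finitely many analytic maps $\gamma$ from cubes $[-1,1]^n$ into $\Theta$, whose images cover $\bigcup_i\Theta_i\setminus\Theta_0$. They can be chosen so that, on a slightly larger cube, $r\circ\gamma$ is a convergent power series and
$$
\|r(\gamma(u))\|^2=u^{2q}e(u),\qquad e>0,
$$
for a multi-index $q$. The exponents are even because the left side is nonnegative.

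Since $\|r(\gamma(u))\|\le C|u_i|^{q_i}$, the derivatives of $r\circ\gamma$ in $u_i$ of order below $q_i$ vanish on $\{u_i=0\}$. Every monomial in the series is therefore divisible by $u^q$, and
$$
r(\gamma(u))=u^qa(u),\qquad a\text{ analytic},\qquad\|a\|^2=e>0.
$$
Let $\mathcal U$ consist of $0$ and all points $\pm a(u)/\|a(u)\|$. It is a finite union of Lipschitz images of cubes, and (b) follows.

For (c), take $\theta(t)=\pi$ if $h=0$. Otherwise let $h=\lim r(\theta_n)/t_n$. Passing to a subsequence, we have $\theta_n=\gamma(u_n)$ for one $\gamma$, with $u_n\to u_0$, and each coordinate of $u_n$ with $q_i>0$ has a fixed nonzero sign. Then $\gamma(u_0)=\pi$, $u_0^q=0$, and $h/\|h\|=\operatorname{sign}(u_1^q)\,a(u_0)/\|a(u_0)\|$.

On the segment $u(s)=(1-s)u_0+su_1$, $0<s\le1$, the monomial keeps its sign and $|u(s)^q|\ge s^{|q|}|u_1^q|$, where $|q|=\sum_i q_i$. For small $t$, the intermediate value theorem gives $s(t)=O(t^{1/|q|})$ with $\|r(\gamma(u(s(t))))\|=t\|h\|$. Take $\theta(t)=\gamma(u(s(t)))$.

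*Case (B).* Part (a) is immediate. Near $\theta_0$ we have $\|r-\tilde r\|\le C\|r\|^{1+1/k}$. So $r$ and $\tilde r$ have the same zero and the same tangent cone, and their directions differ by at most $C\|r\|^{1/k}$. Apply the argument of case (A) to $\tilde r$ on a small ball. ∎

Put $m(\theta)=\mathbb Eg(w_t,\theta)$, $\nu=\sqrt T(\bar g-m)$ and $V(\theta)=\mathbb E[gg']+K^{-1}I$. For $\pi\in\Theta_0$ define
$$
\eta_\pi=-V(\pi)^{-1/2}\nu(\pi),\qquad m_\pi(\theta)=\sqrt T\,V(\pi)^{-1/2}m(\theta),\qquad R_\pi=(I-K^{-1}V(\pi)^{-1})^{1/2}.
$$
The vector $\eta_\pi$ has covariance $R_\pi^2$. Let $D_{\theta,\pi}=\{m_\pi(\vartheta)-m_\pi(\theta):\vartheta\in B(\theta)\}$, and let $c_{\theta,\pi}(\cdot)$ be the quantile function of $\ell(R_\pi N,D_{\theta,\pi})$.

**Lemma 4** (Local expansion). *Under Condition 3.1, and along any sequence of laws in $\mathcal P$, $\sup_\Theta|\nu|=O_p(\sqrt K)$. The following hold uniformly over $\theta\in\Theta$ and $\pi\in\Theta_0$ with $|\theta-\pi|\le\rho$ and $\sqrt T|m(\theta)|\le2K$.*

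*(a) $\mathrm{LR}(\theta)=\ell(\eta_\pi-m_\pi(\theta),D_{\theta,\pi})+\mathrm{neg}$. Every minimizer of $S(\cdot\,;\theta)$ on $B(\theta)$ maximizes $2\eta_\pi'm_\pi(\cdot)-|m_\pi(\cdot)|^2$ there, up to a negligible error.*

*(b) $c_{\theta,\pi}(1-\tau-K^{-1})-\mathrm{neg}\le\hat c(\theta)\le c_{\theta,\pi}(1-\tau+K^{-1})+\mathrm{neg}$.*

*Proof.* The entries of $g$ and $gg'$ are uniformly bounded and Lipschitz in $\theta$. Each $\sup_\Theta|\nu_l|$ has bounded mean by Lemma 1 and bounded variance by the Efron–Stein inequality. This gives the first claim. Lemma 1 also gives
$$
\sup_{|\theta-\vartheta|\le\rho}|\nu(\theta)-\nu(\vartheta)|=O_p(K\sqrt\rho),\qquad\sup_\Theta\|\hat V-V\|=O_p(K^2/\sqrt T).
$$
Moreover $\|V(\theta)-V(\pi)\|\le CK\rho$, and all eigenvalues of $V$ and $\hat V$ lie in $[K^{-1},CK]$. Positive semidefinite matrices satisfy $\|A_1^{1/2}-A_2^{1/2}\|\le\|A_1-A_2\|^{1/2}$. Therefore $\hat V(\theta)^{-1/2}-V(\pi)^{-1/2}$ and $\hat R_\theta-R_\pi$ are uniformly negligible.

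Let $\hat\Delta(\vartheta)$ and $\Delta(\vartheta)$ be the points of $\hat D_\theta$ and $D_{\theta,\pi}$ indexed by $\vartheta$. Then
$$
\hat\Delta(\vartheta)=\hat V(\theta)^{-1/2}\big\{V(\pi)^{1/2}\Delta(\vartheta)+\nu(\vartheta)-\nu(\theta)\big\},
$$
so $|\hat\Delta-\Delta|\le e(1+|\Delta|)$ with $e$ negligible.

Suppose also that $|\hat x-x|\le e\le1/2$. The objectives $2x'\Delta-|\Delta|^2$ and $2\hat x'\hat\Delta-|\hat\Delta|^2$ vanish at $\vartheta=\theta$, so a maximizer of either has $|\Delta|\le C(1+|x|)$. At such points the objectives differ by at most $Ce(1+|x|)^2$. Consequently
$$
|\ell(\hat x,\hat D_\theta)-\ell(x,D_{\theta,\pi})|\le Ce(1+|x|)^2, \tag{6}
$$
and a maximizer of one objective maximizes the other up to twice this error.

For (a), take $\hat x=-\sqrt T\hat V(\theta)^{-1/2}\bar g(\theta)$ and $x=\eta_\pi-m_\pi(\theta)=O_p(K^{3/2})$. Their difference is negligible. Also, $2x'\Delta-|\Delta|^2$ equals the increment of $2\eta_\pi'm_\pi-|m_\pi|^2$ from $\theta$ to $\vartheta$. For (b), take $\hat x=\hat R_\theta N$ and $x=R_\pi N$ on the event $|N|\le K$, which has probability at least $1-K^{-1}$. ∎

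Let $\Phi:\mathbb R^K\to H$ send $b$ to $\sum_lb_l\phi_{l,T}$, so that $m=\Phi^*r$ and $V(\pi)=\Phi^*\Omega_\pi\Phi+K^{-1}I$. Let $H_0$ be the closed span of $r(\Theta)$, and put
$$
h_T(\theta)=\sqrt T\,r(\theta),\qquad A_\pi=\Phi V(\pi)^{-1}\Phi^*,\qquad X_\pi(h)=-\mathbb G_T[(A_\pi h)'\xi(\pi)].
$$
Then $\eta_\pi'm_\pi(\theta)=X_\pi(h_T(\theta))$ and $|m_\pi(\theta)|^2=\langle h_T(\theta),A_\pi h_T(\theta)\rangle$.

**Lemma 5** (Instruments and score). *Assume Conditions 3.1–3.4.*

*(a) $\sup_{\pi\in\Theta_0}\|A_\pi\|\le C$, and $A_\pi h\to\Omega_\pi^{-1}h$ for each $\pi\in\Theta_0$ and $h\in H_0$.*

*(b) For large $T$, all $\theta\in\Theta$ and all $\pi\in\Theta_0$, $|m(\theta)|\ge c\|r(\theta)\|$ and $|m_\pi(\theta)|\ge c\|h_T(\theta)\|$.*

*(c) Let $\zeta_\pi(x)$ be the supremum of $|x'm_\pi(\theta)|/|m_\pi(\theta)|$ over $0<\operatorname{dist}(\theta,\Theta_0)\le2\rho$, or zero if there is no such $\theta$. Then $\sup_\pi\zeta_\pi(\eta_\pi)=O_p(1)$ and $\sup_\pi\mathbb E\zeta_\pi(R_\pi N)=O(1)$.*

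*(d) For fixed $\pi$ and $\bar\lambda$, $X_\pi$ is asymptotically equicontinuous on $\{\lambda u:0\le\lambda\le\bar\lambda,\ u\in\mathcal U\}$. For $h\in H_0$, $X_\pi(h)=-\mathbb G_T[(\Omega_\pi^{-1}h)'\xi(\pi)]+o_p(1)$.*

*Proof.* (a) We have
$$
\langle h,A_\pi h\rangle=\max_b\big\{2\langle h,\Phi b\rangle-\langle\Phi b,\Omega_\pi\Phi b\rangle-|b|^2/K\big\}\le\langle h,\Omega_\pi^{-1}h\rangle, \tag{7}
$$
which gives the bound. The maximizer satisfies $\Phi b=A_\pi h$ and minimizes $\|\Omega_\pi^{1/2}(\Phi b-\Omega_\pi^{-1}h)\|^2+|b|^2/K$. This minimum tends to zero, by comparison with fixed finite combinations of the $\phi_l$ that approximate $\Omega_\pi^{-1}h$.

(b) If $u\in H_0$ is orthogonal to every $\phi_l$, then $\langle u,\Omega_\pi^{-1}u\rangle=0$, so $u=0$. The increasing open sets $\{u:\sum_{l\le n}\langle\phi_l,u\rangle^2>0\}$ thus cover the compact closure of the directions of $r$. Hence for some fixed $n$ and all large $T$, $\sum_{l\le n}\langle\phi_{l,T},u\rangle^2\ge c$ on that closure. This is the first claim. Restricting $b$ in (7) to its first $n$ coordinates gives $\langle u,A_\pi u\rangle\ge c/(Cn+1)$, which is the second.

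(c) We have $\|A_\pi h\|_\infty\le K^2\|h\|$. Also
$$
A_{\pi_1}-A_{\pi_2}=A_{\pi_1}(\Omega_{\pi_2}-\Omega_{\pi_1})A_{\pi_2},\qquad\|\Omega_{\pi_2}-\Omega_{\pi_1}\|\le C|\pi_1-\pi_2|.
$$
So $(\pi,u)\mapsto(A_\pi u)'\xi(\pi)$ is Lipschitz on $\Theta_0\times\mathcal U$, with constant $C$ in $L^2$ and $CK^2$ in sup norm. It vanishes at $u=0$. Lemma 1 gives $\mathbb E\sup_{\pi,u}|X_\pi(u)|\le C(1+K^2/\sqrt T)=O(1)$.

The directions of $r(\theta)$ that enter $\zeta_\pi$ lie within $C\rho^\delta$ of $\mathcal U$, by Lemma 3(b). Since $|X_\pi(h)|\le K^{3/2}|\nu(\pi)|\,\|h\|$, moving them into $\mathcal U$ has a negligible effect. Part (b) now gives the first claim.

The Gaussian process $h\mapsto(R_\pi N)'V(\pi)^{-1/2}\Phi^*h$ is linear, has standard deviation at most $C\|h\|$, and is bounded by $C|N|\,\|h\|$. The same argument, with Dudley's entropy bound in place of Lemma 1, gives the second claim.

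(d) The stated set has polynomial covering numbers, so Lemma 1 gives equicontinuity. The error in the expansion has variance at most $C\|A_\pi h-\Omega_\pi^{-1}h\|^2\to0$. ∎

## Appendix B: Proofs of Main Theorems

**Proof of Theorem 1.**

*Step 1: the first-step estimator.* Since $\sup|\nu|=O_p(\sqrt K)$, Lemma 5(b) and (4) give $\epsilon>0$ such that w.p.a.1
$$
\Theta_0\subset\hat\Theta,\qquad\sup_{\hat\Theta}\sqrt T|m|\le2K,\qquad\sup_{\hat\Theta}\operatorname{dist}(\cdot,\Theta_0)\le T^{-\epsilon}. \tag{8}
$$
Let $\tilde\pi\in\Theta_0$ be nearest to $\tilde\theta$. Because $\theta_*\in\hat\Theta$, we have $|\tilde\pi-\theta^\circ|-|\theta_*-\theta^\circ|\le T^{-\epsilon}$. On $\Theta_0$, the nonnegative function $\pi\mapsto|\pi-\theta^\circ|-|\theta_*-\theta^\circ|$ vanishes only at $\theta_*$. The Łojasiewicz inequality then gives $|\tilde\theta-\theta_*|\le T^{-\epsilon'}$ w.p.a.1 for some $\epsilon'>0$. So w.p.a.1, $B(\tilde\theta)$ contains every point of $\Theta$ within $\rho/2$ of $\theta_*$, and $|\hat\theta-\theta_*|\le2\rho$. This proves consistency.

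*Step 2: the rate.* Set $\pi=\theta_*$, $\hat h=h_T(\hat\theta)$ and $\mathbb M_T(h)=2X_\pi(h)-\langle h,A_\pi h\rangle$. Lemma 4(a), applied to $(\tilde\theta,\pi)$, gives
$$
\mathbb M_T(\hat h)\ge\sup_{\vartheta\in\Theta,\,|\vartheta-\pi|\le\rho/2}\mathbb M_T(h_T(\vartheta))-o_p(1)\ge-o_p(1). \tag{9}
$$
The left side is at most $2\zeta_\pi(\eta_\pi)|m_\pi(\hat\theta)|-|m_\pi(\hat\theta)|^2$. By Lemma 5(b,c), $\|\hat h\|=O_p(1)$. The stated rate follows from (4).

*Step 3: passage to the cone.* Write $\mathcal C=\mathcal C(\pi)$. By Lemma 3(b) its unit vectors lie in $\mathcal U$, so its closed bounded subsets are compact. By the same lemma, if $\vartheta_T\to\pi$ and $h_T(\vartheta_T)$ is bounded, then every subsequence of $h_T(\vartheta_T)$ has a limit point, and that point belongs to $\mathcal C$ by definition. It follows that $\|\hat h-\check h\|=o_p(1)$, where $\check h$ is a point of $\mathcal C$ nearest to $\hat h$.

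The point $\hat h$ lies within $C\rho^\delta\|\hat h\|$ of $\|\hat h\|\,\mathcal U$, and moving it there changes $X_\pi$ negligibly. Lemma 5(a,d) therefore gives $\mathbb M_T(\check h)=\mathbb M_T(\hat h)+o_p(1)$.

For fixed $h\in\mathcal C$, Lemma 3(c) provides nonrandom $\vartheta_T$ with $|\vartheta_T-\pi|=O(T^{-\delta/2})=o(\rho)$ and $h_T(\vartheta_T)\to h$. Since $\operatorname{Var}X_\pi(h_T(\vartheta_T)-h)\to0$, (9) yields
$$
\mathbb M_T(\check h)\ge\mathbb M_T(h)-o_p(1). \tag{10}
$$

*Step 4: the limit.* By Lemma 5(a,d) and the central limit theorem, $\mathbb M_T$ converges weakly, uniformly on bounded subsets of $\mathcal C$, to a continuous version of $\mathbb M=2\mathbb W-\|\cdot\|_*^2$. The pair $(\check h,\mathbb M_T)$ is tight. Apply (10) on a countable dense subset of $\mathcal C$. In any subsequential limit $(h_\infty,\mathbb M)$, the point $h_\infty$ then maximizes $\mathbb M$ almost surely.

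A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). All subsequential limits thus coincide. Hence $\hat h$ converges to the maximizer, jointly with $\mathbb M_T$. ∎

**Proof of Corollary 1.** (a) Here $\mathcal C=\Gamma\mathbb R^d$ and $\kappa=1$, so $\hat h=\Gamma\sqrt T(\hat\theta-\theta_0)+o_p(1)$. Let $X(\Gamma)$ be the vector of values of $X_{\theta_0}$ at the columns of $\Gamma$. Maximizing the limiting quadratic and using joint convergence gives
$$
\sqrt T(\hat\theta-\theta_0)=\mathcal I^{-1}X(\Gamma)+o_p(1),\qquad X(\Gamma)\to_dN(0,\mathcal I). \tag{11}
$$

(b) Let $L$ be the span in the statement. The function $\Pi r(\theta)$ depends only on $\sigma$ and is analytic. If it vanished near $\sigma_0$, small changes in $(\alpha,\beta)$ would produce other zeros of $r$. So $\Pi r(\theta)=(\sigma-\sigma_0)^k(b+o(1))$ with $k$ finite. Since $(\alpha,\beta)$ moves the component of $r$ in $L$ freely, $\mathcal C=L+\{t^kb:t\in\mathbb R\}$.

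The limiting objective separates over these orthogonal parts. The coefficient of $b$ maximizes $2\lambda\mathbb W(b)-\lambda^2\|b\|_*^2$, over $\mathbb R$ for odd $k$ and over $[0,\infty)$ for even $k$. Finally, $\Pi\hat h=\sqrt T(\hat\sigma-\sigma_0)^k(b+o_p(1))$. ∎

**Proof of Theorem 2.** (a) Take any $P_T\in\mathcal P$ and $\pi=\pi_T\in\Theta_0(P_T)$. By Lemma 4, $\pi\in\hat\Theta$ w.p.a.1.

We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). A sum of independent centered $K$-vectors, with total third absolute moment $\beta_3$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\epsilon$ with probability at most $CB(1+|\log B|/K)$, where $B=\beta_3K\epsilon^{-3}$.

For $\eta_\pi$ we have $\beta_3\le CK^3/\sqrt T$. Taking $\epsilon=T^{-1/12}$ gives $\tilde\eta\sim N(0,R_\pi^2)$ with $\eta_\pi-\tilde\eta$ negligible. By Lemma 4(a) and (6), $\mathrm{LR}(\pi)=\ell(\tilde\eta,D_{\pi,\pi})+\mathrm{neg}$. The set $D_{\pi,\pi}$ is nonrandom, and negligible terms are $o_p(K^{-1})$. Lemma 4(b) therefore gives
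$$
P_T(\pi\in\mathrm{CS})\ge\Pr\big\{\ell(\tilde\eta,D_{\pi,\pi})\le c_{\pi,\pi}(1-\tau-K^{-1})\big\}-o(1)\ge1-\tau-o(1).
$$

(b) Work on the event (8). For $\theta\in\hat\Theta$, let $\pi\in\Theta_0$ be nearest and put $\lambda=|m_\pi(\theta)|$. Since $\pi\in B(\theta)$, Lemma 4(a) gives
$$
\mathrm{LR}(\theta)\ge\lambda^2-2\zeta_\pi(\eta_\pi)\lambda-\mathrm{neg}.
$$
For $\vartheta\in B(\theta)$, write $\lambda_1=|m_\pi(\vartheta)|$ and $\zeta=\zeta_\pi(R_\pi N)$. Then
$$
2(R_\pi N)'\Delta(\vartheta)-|\Delta(\vartheta)|^2\le2\zeta(\lambda_1+\lambda)-(\lambda_1-\lambda)^2\le4\zeta\lambda+\zeta^2.
$$
Lemma 5(c), Markov's inequality and Lemma 4(b) yield $\hat c(\theta)\le C(1+\lambda)+\mathrm{neg}$. Both bounds are uniform on $\hat\Theta$. On $\mathrm{CS}$ they imply $\lambda^2\le O_p(1)(1+\lambda)$, so $\sup_{\mathrm{CS}}\lambda=O_p(1)$. Now apply Lemma 5(b).

(c) By (b) and (11), it suffices to consider $\theta=\theta_0+u/\sqrt T$ with $u$ in a fixed bounded set. All such points belong to $\hat\Theta$ w.p.a.1, since $\sqrt T|\bar g|=O_p(\sqrt K)$ there.

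Put $\pi=\theta_0$ and $G=V(\pi)^{-1/2}\Phi^*\Gamma$. By Lemma 5(a), both $G'G=\Gamma^*A_\pi\Gamma$ and $G'R_\pi^2G=\Gamma^*A_\pi\Omega_\pi A_\pi\Gamma$ tend to $\mathcal I$. On $B(\theta)$,
$$
m_\pi(\vartheta)=G\sqrt T(\vartheta-\theta_0)+O(\rho\sqrt T|\vartheta-\theta_0|).
$$
The argument for (6), with $e=C\rho$, lets us replace $\Delta(\vartheta)$ by $G\sqrt T(\vartheta-\theta)$. When $|x|\le K^2$, the constraint $\vartheta\in B(\theta)$ does not bind in the linearized problem, because $K^2=o(\sqrt T\rho)$. For such $x$,
$$
\ell(x,D_{\theta,\pi})=x'G(G'G)^{-1}G'x+\mathrm{neg}.
$$
Taking $x=R_\pi N$ and using Lemma 4(b) gives $\hat c(\theta)=\chi^2_{d,1-\tau}+o_p(1)$. Taking $x=\eta_\pi-m_\pi(\theta)$ and using (11) gives $G'x=\mathcal I\sqrt T(\hat\theta-\theta)+o_p(1)$. Hence $\mathrm{LR}(\theta)=T(\theta-\hat\theta)'\mathcal I(\theta-\hat\theta)+o_p(1)$. Both errors are uniform in $u$. ∎

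**Proof of Theorem 3.** (a) By Lemma 3(b), it suffices to treat subsequences along which $\theta_T\to\pi\in\Theta_0$ and $h_T=\sqrt Tr(\theta_T)\to h$ in $H$. Put $a=\Omega_\pi^{-1}h$ and $\lambda_0=\langle h,a\rangle^{1/2}\le\lambda$. We construct nearby laws under which the restriction holds exactly at $\theta_T$. The bounded correction below is similar to one used by Hristache and Patilea (2016).

Write $\xi_T=\xi(\theta_T)$ and $\Sigma_T=\mathbb E[\xi_T\xi_T'\mid z_t]$. By (3) and the Lipschitz bound, $\Sigma_T\succeq(c/2)I$ for large $T$. Let $a_T$ be $a$ truncated componentwise at $\pm T^{1/4}$, and define
$$
e_T=h_T-\Omega_{\theta_T}a_T,\qquad\psi_T=\xi_T'(a_T+\Sigma_T^{-1}e_T).
$$
Then $\|e_T\|\to0$, so $\psi_T\to\psi=a'\xi(\pi)$ in $L^2$. The limit has mean zero and variance $\lambda_0^2$. Since $\|h_T\|_\infty\le C\sqrt T|\theta_T-\pi|$, we also have $\|\psi_T\|_\infty=o(\sqrt T)$. By construction,
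$$
\mathbb E[\xi_{T,j}\psi_T\mid z_{jt}]=(\Omega_{\theta_T}a_T)_j+e_{T,j}=h_{T,j}.
$$
For large $T$, let $P_T$ have density proportional to $1-\psi_T/\sqrt T$ with respect to $P$. The last display gives $\mathbb E[\xi_{T,j}(1-\psi_T/\sqrt T)\mid z_{jt}]=0$. Thus $P_T\in\mathcal P$ and $\theta_T\in\Theta_0(P_T)$.

The density equals $1-\tilde\psi_T/\sqrt T$, where $\tilde\psi_T$ is centered, tends to $\psi$ in $L^2$, and is uniformly $o(\sqrt T)$. Expanding the logarithm shows that the sample log-likelihood ratio converges under $P$ to $N(-\lambda_0^2/2,\lambda_0^2)$.

By (5), the test that rejects when $\theta_T\notin\mathrm{CS}'$ has asymptotic level at most $\tau$ under $P_T$. The Neyman–Pearson lemma and Le Cam's third lemma bound its limiting power under $P$ by $\Pr(Z>n_{1-\tau}-\lambda_0)$. This proves (a).

(b) Fix $\bar\lambda$ and let $A_T=\{\theta:\sqrt T\|r(\theta)\|\le\bar\lambda\}$. If $e_f(A_T)/\epsilon_T$ were unbounded, there would be $\theta_T\in A_T$ with $e_f(\{\theta_T\})/\epsilon_T\to\infty$ along a subsequence. By (a), this contradicts $e_f(\mathrm{CS}')=O_p(\epsilon_T)$. So $e_f(A_T)=O(\epsilon_T)$ for every $\bar\lambda$. By Theorems 1 and 2(b), $\liminf_T P(\mathrm{CS}\cup\{\hat\theta\}\subset A_T)\to1$ as $\bar\lambda\to\infty$. ∎

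**Proof for Example 1.1.** Let $Y(s,t)$ solve $s=\mathbb E\Lambda(Y+tv)$, so that $y(\sigma,w)=Y(s,\sigma p)$. The function $Y$ is infinitely differentiable and even in $t$, and $Y(1-s,t)=-Y(s,t)$.

Let $\mathcal E\subset C^k[1/2,2]$ be the span of the functions $\sigma\mapsto Y(s,\sigma p)$. Taking difference quotients in $(s,p)$ at $(1/2,0)$ shows that its closure contains $G^{(n)}(0)\sigma^n$ for every $n$, where
$$
G(t)=\partial_sY(1/2,t)=1/\mathbb E\Lambda'(tv).
$$
The series $\Lambda'(t)=\sum_n c_{2n}t^{2n}$ has a finite radius of convergence, because $\Lambda$ has complex poles. The Taylor series of $1/G$ is $\sum_n c_{2n}(2n-1)!!\,t^{2n}$, which therefore has radius zero. So the Taylor series of $G$ is not a polynomial, and the closure of $\mathcal E$ contains infinitely many monomials.

Some nonzero combination $\bar f$ of $k+1$ of these monomials vanishes to order at least $k$ at $\sigma=1$. By Descartes' rule of signs, the order is exactly $k$ and there is no other positive root. A dense subspace remains dense after finitely many continuous linear constraints are imposed. We can thus choose $f\in\mathcal E$ arbitrarily $C^k$-close to $\bar f$ with $f(1)=\dots=f^{(k-1)}(1)=0$. By Taylor's formula, $f_1=f/(\sigma-1)^k$ is continuous and uniformly close to $\bar f/(\sigma-1)^k$, and so has no zero.

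Write $f(\sigma)=\sum_ia_iY(s_i,\sigma p_i)$. Replacing $s_i$ by $1-s_i$ where necessary and rescaling, we may assume $a_i>0$ and $\sum_ia_i=1/2$. Let $z_t$ take the values 0 and 1 with equal probability.

Given $z_t=1$, put mass $a_i/2$ on each of $(s,p)=(s_i,\pm p_i)$, and mass $1/4$ on each of $(1/3,0)$ and $(2/3,0)$. The conditional residual is then $f(\sigma)$. The last two points have shocks $\mp\log2$, so the conditional variance is positive.

Given $z_t=0$, set $p=1$ and generate shares from $(\sigma,\alpha)=(1,-2)$ with equally likely shocks $\pm1$. The conditional residual is $f_0(\sigma)-\alpha$, where $f_0(\sigma)=\mathbb E[Y(s_t,\sigma)\mid z_t=0]$ and $f_0(1)=-2$. Both mean utilities $y$ are negative, so $\mathbb E[v\Lambda'(y+v)]>0$. Implicit differentiation gives $f_0'(1)<0$. ∎
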